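# Optimal Memory for Sketched Finite Element Simulation with Circular Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be stored about an $s$-dimensional reduced basis in order to assemble, to accuracy $\epsilon$, the projected matrices of an isotropic elliptic problem with inclusions, discretised by linear elements. At bounded contrast, parameter-oblivious leverage-score sampling keeps about $s^2\epsilon^{-2}$ numbers. We prove that, for small $\epsilon$ and on sufficiently fine uniform meshes in $\mathbb R^d$, every method needs $\Omega(s^2\epsilon^{-2d/(d+1)})$ bits for some basis, already for one ball inclusion at contrast two. In the plane we attain this bound of $s^2\epsilon^{-4/3}$, up to logarithms, in spectral norm and for every mesh and basis. The construction uses greedily selected control variates and rests on a Schatten-norm inequality for arbitrary points and discs. It also gives a solver that reads $\tilde O(s\epsilon^{-4/3})$ parameter values when the total amplitude of the discs is bounded relative to the smallest parameter value. For $d\ge3$ we attain the lower bound only in normalised Frobenius norm, and we show that attaining it in spectral norm would imply the Bochner–Riesz conjecture in $\mathbb R^d$.

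## 1. Introduction

Multi-query simulation with the Finite Element Method (FEM) usually starts by projecting the equations onto a small subspace. Solving then becomes cheap, but assembling the projected $s\times s$ matrix for a new parameter field still involves a tall $N\times s$ matrix $U$, where $N$ is proportional to the number of elements. On large meshes, storing and moving $U$ can dominate the cost.

Randomised sketching replaces $U$ by a sample of its rows [1, 2]. Polydorides, Wu, Noori, Vandierendonck and Woods [3] sample with probabilities that ignore the parameters. For fields of contrast $\kappa$, their Theorem 5.2 gives relative spectral error $\epsilon$ from $O(\kappa s\epsilon^{-2}\log s)$ rows. They add region-wise constant control variates and roughly halve the error in experiments on fields built from discs and balls. They also report that this gain fades for strongly discontinuous fields, unless the control variates can use the structure of the parameters. We determine how much that structure can be worth.

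For $s=1$ the question is one of approximate range counting, where the exponent $2d/(d+1)$ is classical [4, 5], and where bit lower bounds are known for rectangles and for ridge functions [6, 7]. Treating the $s^2$ entries by these scalar methods loses a power of $s$ in spectral norm. Our contributions, all for isotropic fields and linear elements, are:

- a lower bound of order $s\min\{N,s\epsilon^{-2d/(d+1)}\}$ bits on uniform meshes, valid for every algorithm when $N/s$ and $1/\epsilon$ exceed a constant (theorem 3.2);
- a spectral-norm upper bound for $d=2$ on every mesh, matching up to logarithms (theorem 5.3), and a solver with the same exponent $4/3$ and the online cost per row of a plain sketch (theorem 5.2);
- for $d\ge3$, a matching bound in Frobenius norm (theorem 6.1), and a proof that the spectral analogue would imply the Bochner–Riesz conjecture (theorem 6.2).

Section 2 defines the problem and section 3 gives the lower bounds. Section 4 builds the control variates, which section 5 turns into sketches. Section 6 treats higher dimensions. The longer proofs are in the appendices.

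### 1.1. Notation

The $i$th row of $A$ is $A_{(i)}$, and $\circ$ is the Hadamard product. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|A\|_{(r)}$ for the $\ell_r$ norm of the singular values. For $Y\succ0$, $\|v\|_Y^2=v^\top Yv$. The constants $c,C>0$ depend only on $d$ and may change between occurrences, and $\tilde O$ hides powers of $\log(N/\epsilon)$. We put $\ell=\lceil\log_2N\rceil+1$. Balls are closed.

## 2. Finite element preliminaries

Consider $-\nabla\cdot p\nabla u=f$ in a polyhedral domain of $\mathbb R^d$, $d\ge2$, with zero Dirichlet data and a scalar coefficient $p$. Linear elements on a simplicial mesh give the stiffness matrix $D^\top PD$. The matrix $D$ has $N$ rows, $d$ for each element, which hold the gradients of the hat functions multiplied by the square root of the element's volume. If $x_i$ is the barycentre of the element that owns row $i$, then $P=\mathrm{diag}(p_i)$ with $p_i=p(x_i)$.

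A *reduced basis* is an $N\times s$ matrix $U$ with orthonormal columns in the range of $D$. As in [3], the projected system is
$$Y(P)v=q,\qquad Y(P)=U^\top PU,$$
and $\|v\|_{Y(P)}$ is the energy norm of the corresponding finite element function. A *uniform mesh* divides $(0,1)^d$ into equal cubes and each cube into $d!$ simplices in the standard way.

For a ball $B$ let $P_B=\mathrm{diag}(\mathbf 1_B(x_i))$. Balls have VC dimension $d+1$, so there are at most $N^{d+1}+1$ distinct matrices $P_B$. We measure a field by its total amplitude
$$\|P\|_{\mathcal B}=\min\Big\{\sum_j|\alpha_j|:\ P=\sum_j\alpha_jP_{B_j}\Big\}\ \ge\ \|P\|.$$
A constant background counts as one large ball.

**Definition 2.1.** Fix a mesh, $s$ and $0<\epsilon<1$. A *summary of length $b$* consists of an encoder, which maps each reduced basis $U$ to a string of $b$ bits, and a decoder, which maps the string and $P_B$ to a matrix $\hat Y$. Both know the mesh and have unlimited computing power. Let $b(s,\epsilon)$ be the least length for which
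$$\|\hat Y-Y(P_B)\|\le\epsilon\quad\text{for all }U\text{ and }B.$$
Let $b_F(s,\epsilon)\le b(s,\epsilon)$ be the least length when only $\|\hat Y-Y(P_B)\|_F\le\epsilon\sqrt s$ is required.

Since $Y(I+P_B)=I+Y(P_B)$ has its spectrum in $[1,2]$, these are, within a factor of two, relative errors for one inclusion of contrast two. The string must contain everything about $U$ that the online stage may consult, including rows kept out of core.

We will use the *median* of several estimates in a normed space, meaning one whose smallest ball containing more than half of the estimates has least radius. If more than half are within $t$ of the truth, the median is within $3t$.

## 3. Lower bounds on the memory

The following lemma provides many bases that a single inclusion can tell apart. Its proof combines a matrix packing with Beck's Fourier argument for discs [4]. The passage from discrepancy to bits is in the spirit of [6, 7].

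**Lemma 3.1.** Let $L\ge C$ be a power of two, and take a uniform mesh with $N\ge CsL^d$. There are at least $2^{s^2L^d/16}$ reduced bases, and a set $\mathcal P$ of $L^d$ fields with values in $\{0,1\}$, such that the matrices $Y,Y'$ of any two of these bases satisfy

1. $\|Y(P_B)-Y'(P_B)\|_F^2\ge c\,sL^{-d-1}$ for some ball $B$;
2. $\|Y(P)-Y'(P)\|_F^2\ge c\,sL^{-d}$ for some $P\in\mathcal P$.

*Proof.* Deferred to appendix A.

**Theorem 3.2.** On a uniform mesh with $N\ge Cs$, and for $0<\epsilon\le c$,
$$b(s,\epsilon)\ \ge\ b_F(s,\epsilon)\ \ge\ c\,s\min\{N,\ s\,\epsilon^{-2d/(d+1)}\}.$$

*Proof.* Take the largest $L$ allowed by lemma 3.1 for which the bound in part 1 exceeds $4\epsilon^2s$. It exists by the hypotheses, and $L^d\ge c\min\{N/s,\epsilon^{-2d/(d+1)}\}$. Two bases with the same string satisfy $\|Y(P_B)-Y'(P_B)\|_F\le2\epsilon\sqrt s$ for every $B$. Hence the encoder is injective on the family. ∎

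Randomisation does not avoid this bound, and neither does computing solutions without forming the matrix, provided that the load is part of the query.

**Corollary 3.3.** Under the hypotheses of theorem 3.2, let an encoder and a decoder share random bits and use strings of length $b$. Suppose that for each $U$, each admissible $P$ and each $q$, the decoder returns $\hat v$ with $\|\hat v-v\|_{Y(P)}\le\epsilon\|v\|_{Y(P)}$ with probability at least $2/3$.

1. If all fields $I+P_B$ are admissible, then $b\ge c\,s\min\{N,s\epsilon^{-2d/(d+1)}\}/\log N$.
2. If all fields with values in $\{1,2\}$ are admissible, then $b\ge c\,s\min\{N,s\epsilon^{-2}\}/\log N$.

*Proof.* Use the test fields $I+P_B$ in the first case and $I+P$, $P\in\mathcal P$, in the second. Run $C\log N$ independent copies and take medians. For each basis, with probability at least $1/2$, all test fields and all $s$ coordinate loads are answered with Euclidean error at most $C\epsilon$. Fix the random bits so that this holds for half of the family in lemma 3.1.

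If two of those bases have the same strings, then on every test field
$$\|Y-Y'\|_F\le4\|Y^{-1}-Y'^{-1}\|_F\le C\epsilon\sqrt s.$$
Choose $L$ as large as possible so that the relevant part of the lemma excludes this. Then $Cb\log N\ge s^2L^d/16-1$. ∎

Part 2 shows that the $\tilde O(s^2\epsilon^{-2})$ numbers kept by the sketch of [3] are optimal, up to logarithms, for unstructured fields. Part 1 leaves room for a better exponent on inclusions, and we now show that in the plane all of this room can be used.

## 4. Control variates for disc inclusions

Throughout sections 4 and 5, $d=2$. A partition into regions can ensure that each circle cuts only a small share of the total leverage. That controls the trace of the variance, but the cut regions may still carry all the energy of one basis function. We therefore approximate the matrices $P_BU$ directly, by a low-dimensional space of vectors.

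### 4.1. An inequality for points and discs

**Lemma 4.1.** Let $x_1,\dots,x_N$ be points and $B_1,\dots,B_m$ discs in the plane, repetitions allowed, and let $M_{ia}=\mathbf 1_{B_a}(x_i)$. For every real $N\times m$ matrix $G$ and $r\in\{4/3,4\}$,
$$\|M\circ G\|_{(r)}\le K\|G\|_{(r)},\qquad K=16\,\ell.$$

*Proof.* The map $G\mapsto M\circ G$ is self-adjoint for the trace pairing, so it suffices to treat $r=4$. Order the points by abscissa. Let $M^+_{ia}=1$ when $x_i$ lies on or vertically below the upper arc of $B_a$. Let $M^-_{ia}=1$ when it lies vertically and strictly below the lower arc. All other entries are zero, so $M=M^+-M^-$.

Let $M'$ be either of $M^\pm$, and fix two columns $a,b$. Consider the four ends of the projections of $B_a,B_b$ on the horizontal axis, together with the abscissae of the intersections of their circles, of which there are at most two unless the circles coincide. These cut the axis into at most 13 points and open intervals. Over each piece, one of the columns $a,b$ of $M'$ dominates the other entrywise. The indices over a piece form an interval, which is a disjoint union of at most $2\ell$ dyadic intervals. So $\{1,\dots,N\}$ splits into at most $26\ell$ dyadic intervals $I$, on each of which $M'_{ia}M'_{ib}$ equals $M'_{ia}$ throughout or $M'_{ib}$ throughout.

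Put $X=M'\circ G$, and let a subscript $I$ denote restriction to the rows in $I$. On each interval of the splitting, $\sum_{i\in I}X_{ia}X_{ib}$ equals $(X_I^\top G_I)_{ab}$ or $(G_I^\top X_I)_{ab}$. By Cauchy–Schwarz,
$$(X^\top X)_{ab}^2\le26\ell\sum_I\big[(X_I^\top G_I)_{ab}^2+(G_I^\top X_I)_{ab}^2\big].$$
We may let the sum run over *all* dyadic intervals, so that it no longer depends on a splitting. Summing over $a,b$ and applying Hölder's inequality gives
$$\|X\|_{(4)}^4\le52\ell\sum_I\|X_I\|_{(4)}^2\|G_I\|_{(4)}^2.$$
For the intervals of one dyadic level, the matrices $X_IX_I^\top$ are diagonal blocks of $XX^\top$. Hence $\sum_I\|X_I\|_{(4)}^4\le\|X\|_{(4)}^4$ on that level, and likewise for $G$. There are $\ell$ levels, so Cauchy–Schwarz yields $\|X\|_{(4)}^4\le52\ell^2\|X\|_{(4)}^2\|G\|_{(4)}^2$. Thus $\|X\|_{(4)}\le8\ell\|G\|_{(4)}$. ∎

For translates of one disc on a grid, this is a form of the disc multiplier estimates of Carleson–Sjölin and Córdoba [8, 9], which have operator-valued versions [10]. Squaring in the fourth-power norm comes from that literature. We have not found the statement for arbitrary points and discs, which is what arbitrary meshes require. The factor $K$ cannot be replaced by a constant, by Fefferman's theorem and its extension to Schur multipliers [11, 12].

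### 4.2. Greedy selection

To allow for rounding later, let $U$ be any $N\times s$ matrix with $\|U\|\le1$. We use the weak greedy algorithm of reduced basis theory [13], whose use for control variates goes back to [14]. Given vectors $g_1,\dots,g_j$, let $\Pi_j$ be the orthogonal projector onto their span, and put
$$\rho_j=\max_B\|(I-\Pi_j)P_BU\|.$$
Let $B_{j+1}$ attain the maximum. Round a top right singular vector of that matrix towards zero, to $O(\log 2s)$ bits per entry, moving it by at most $1/2$. Call the result $z_{j+1}$ and set $g_{j+1}=P_{B_{j+1}}Uz_{j+1}$. Then
$$\|z_{j+1}\|\le1,\qquad\|(I-\Pi_j)g_{j+1}\|\ge\rho_j/2.$$
If some $\rho_j$ vanishes we stop, and all later projectors equal $\Pi_j$.

Run $k$ steps, where $k/s\ge1$ is a power of two. Let $G$ have columns $g_j$, let $Q$ be its Gram–Schmidt orthonormalisation, and define
$$\rho=2K(s/k)^{1/4},\qquad\sigma=\rho\sqrt{s/k}=2K(s/k)^{3/4}.$$

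**Lemma 4.2.** There are numbers $e_i\ge0$ with $\sum_ie_i^2\le C\rho^2k$ such that, whenever $\|P\|_{\mathcal B}\le1$, the residual $R=(I-\Pi_k)PU$ satisfies
$$\|R\|\le\rho,\qquad\|R_{(i)}\|\le e_i\quad\text{for all }i.$$

*Proof.* Suppose that $\rho_j>0$ for some $j\ge1$, and let $Z=[z_1,\dots,z_j]$. Then $[g_1,\dots,g_j]=M\circ(UZ)$, with $M$ as in lemma 4.1. The triangular factor of this matrix has diagonal entries at least $\rho_j/2$. A Schatten norm dominates the corresponding norm of the diagonal, and $UZ$ has rank at most $s$. Therefore
$$\tfrac12\rho_j\,j^{3/4}\le\|M\circ(UZ)\|_{(4/3)}\le K\|UZ\|_{(4/3)}\le Ks^{1/4}\|UZ\|_F\le Ks^{1/4}j^{1/2}.$$
So $\rho_j\le2K(s/j)^{1/4}$. By convexity $\|(I-\Pi_j)PU\|\le\rho_j$, which gives $\|R\|\le\rho$.

Let $Q^0$ hold the first $s$ columns of $Q$, and let $Q^l$ hold the columns $2^{l-1}s+1,\dots,2^ls$, for $1\le l\le\log_2(k/s)$. The bound just proved gives $\|(Q^l)^\top PU\|\le3K2^{-l/4}$, and this is trivial for $l=0$. We may thus take
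$$e_i=\|U_{(i)}\|+3K\sum_l2^{-l/4}\|Q^l_{(i)}\|.$$
Its Euclidean norm is at most $\sqrt s+3K\sqrt s\sum_l2^{l/4}\le C\rho\sqrt k$. ∎

Each control variate is described by one disc and $s$ numbers. Its exact moment $U^\top g_j$ takes $s$ more.

## 5. Randomised sketching

Define
$$\omega_i=\frac ks\|U_{(i)}\|^2+\|Q_{(i)}\|^2+\frac{e_i^2}{\rho^2}+\frac1N,\qquad\text{so that}\quad\sum_i\omega_i\le Ck.$$
Let $\lambda=C\log N$ with $C$ large, and let $\eta_i$ be the smallest power of two that is at least $\min\{1,\lambda\omega_i\}$. A *sketch* is $S=\mathrm{diag}(\gamma_i/\sqrt{\eta_i})$, where the $\gamma_i$ are independent Bernoulli variables with means $\eta_i$. It selects $O(k\log N)$ rows in expectation and does not depend on $P$. Only the rows in $\mathcal N=\{i:\eta_i<1\}$ cause any error, and for these $\omega_i\le\eta_i/\lambda$. We write $\theta_i=\gamma_i/\eta_i-1$, so that $|\theta_i|\le1/\eta_i$ and $\mathbb E\theta_i^2\le1/\eta_i$.

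We use the matrix Bernstein inequality [15, Theorem 1.6] in the following form. Let $E_i$ be independent centred matrices with at most $2N$ rows and columns. If
$$\|E_i\|\le\frac{100t}\lambda,\qquad\Big\|\sum\mathbb EE_iE_i^\top\Big\|,\ \Big\|\sum\mathbb EE_i^\top E_i\Big\|\le\frac{100t^2}\lambda,\tag{1}$$
then $\|\sum E_i\|\le t$ except with probability $4Ne^{-3\lambda/800}\le N^{-8}$. In particular, for $0<t\le1$ and with the same failure probability,
$$F_i\succeq0,\quad\sum_{i\in\mathcal N}F_i\preceq I,\quad\|F_i\|\le\frac{4t^2\eta_i}\lambda\ \ (i\in\mathcal N)\quad\Longrightarrow\quad\Big\|\sum_{i\in\mathcal N}\theta_iF_i\Big\|\le t.\tag{2}$$

### 5.1. The forward sketch

Take independent sketches $S_1,S_2$. The first fits the control variates by weighted least squares, as in [16, 17], and the second samples what is left:
$$T=G(S_1G)^+S_1PU,\qquad\hat R=PU-T,\qquad Y_F=U^\top T+U^\top S_2^2\hat R.\tag{3}$$
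The error is
$$E=Y_F-Y(P)=\sum_{i\in\mathcal N}\theta_i\,U_{(i)}^\top\hat R_{(i)},$$
where the $\theta_i$ belong to $S_2$.

**Lemma 5.1.** Fix $P$ with $\|P\|_{\mathcal B}\le1$. Except with probability $N^{-8}$ over $S_1$,
$$\max_{i\in\mathcal N}\frac{\|U_{(i)}\|\|\hat R_{(i)}\|}{\eta_i}\le\frac{2\sigma}\lambda,\qquad\sum_{i\in\mathcal N}\frac{\|U_{(i)}\|^2}{\eta_i}\hat R_{(i)}^\top\hat R_{(i)}\preceq\frac{4\sigma^2}\lambda I.\tag{4}$$
Given (4), each fixed vector $v$ satisfies $\|Ev\|\le\sigma\|v\|$ except with probability $N^{-8}$ over $S_2$.

*Proof.* Since $Q^\top R=0$, the matrix $[Q,R/\rho]$ has norm at most one, and its rows have squared norms at most $\omega_i$. Applying (2) with $t=1/2$ to the outer products of these rows gives
$$Q^\top S_1^2Q\succeq I/2,\qquad\|Q^\top S_1^2R\|\le\rho/2.$$
Thus $\hat R=R-Q\Delta$, where $\Delta=(Q^\top S_1^2Q)^{-1}Q^\top S_1^2R$ has norm at most $\rho$. It follows that $\|\hat R\|\le2\rho$ and $\|\hat R_{(i)}\|\le2\rho\sqrt{\omega_i}$. Together with $\|U_{(i)}\|^2\le(s/k)\omega_i$, this proves (4).

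For the vector $Ev$, both variances in (1) are at most $4\sigma^2\|v\|^2/\lambda$, and the summands are at most $2\sigma\|v\|/\lambda$. So (1) applies with $t=\sigma\|v\|$. ∎

The fit in (3) can be moved entirely offline, because
$$Y_F=A^\top PU,\qquad A^\top=U^\top S_2^2+U^\top(I-S_2^2)G(S_1G)^+S_1.\tag{5}$$
The matrix $A$ does not depend on $P$, and it vanishes outside the sampled rows.

### 5.2. A low-variance solver

The matrix $Y_F$ is accurate on each fixed vector, but it need not be symmetric or definite. Following [3], we pair it with a plain sketch that serves for inversion. We combine the two by one step of iterative refinement.

> **Algorithm 1.**
>
> *Offline.* Select $G$ as in section 4.2. Draw independent sketches $S_0,S_1,S_2$. Store the sampled indices, their probabilities, and the corresponding rows of $U$ and of $A$ from (5).
>
> *Online.* Read $P$ at the sampled indices. Form $\bar Y=U^\top S_0PS_0U$ and $Y_F=A^\top PU$. Compute $v_0=\bar Y^{-1}q$ and return $\hat v=v_0+\bar Y^{-1}(q-Y_Fv_0)$.

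**Theorem 5.2.** Let $d=2$, $\Lambda\ge1$ and $0<\epsilon<1$, and take any mesh and reduced basis. For a suitable $k$, algorithm 1 samples $\nu$ rows, where
$$\mathbb E\nu=O\big(s(\Lambda/\epsilon)^{4/3}\log^{7/3}N\big).$$
It stores $O(\nu s)$ real numbers and uses $O(\nu s^2+s^3)$ operations per query. For each fixed $q$ and each fixed $P\succ0$ with $\|P\|_{\mathcal B}\le\Lambda\min_ip_i$, with probability at least $1-N^{-5}$,
$$\|\hat v-v\|_{Y(P)}\le\epsilon\|v\|_{Y(P)}.$$

*Proof.* Take the least $k$ with $8\Lambda\sigma\le\epsilon$, which gives the stated costs. Scale $P$ so that $\|P\|_{\mathcal B}=1$. Then $Y=Y(P)\succeq I/\Lambda$.

Put $t^2=\Lambda s/k$, so that $t^2\le\Lambda\sigma\le1/8$. Applying (2) to $F_i=p_iY^{-1/2}U_{(i)}^\top U_{(i)}Y^{-1/2}$ gives $\|Y^{-1/2}\bar YY^{-1/2}-I\|\le t$. Hence $I-\bar Y^{-1}Y$ has norm at most $2t$ for $\|\cdot\|_Y$, and
$$\|v_0-v\|_Y\le2t\|v\|_Y,\qquad\|v_0\|_Y\le2\|v\|_Y.$$
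The vector $v_0$ is independent of $S_1,S_2$, so lemma 5.1 gives $\|Ev_0\|\le\sigma\|v_0\|$. Finally,
$$\hat v-v=(I-\bar Y^{-1}Y)(v_0-v)-\bar Y^{-1}Ev_0,$$
whence $\|\hat v-v\|_Y\le(4t^2+4\Lambda\sigma)\|v\|_Y\le\epsilon\|v\|_Y$. ∎

The solver is not told where the discs are, or how many there are. Its cost depends on their total amplitude $\Lambda$, whereas that of [3] depends on the contrast $\kappa\le\Lambda$. Up to logarithms, it is therefore the better bound when $\Lambda^{4/3}\epsilon^{2/3}<\kappa$.

### 5.3. On the spectral norm of the error

The bounds (4) control only one of the two variances of $E$. The other is small in trace but may be large in some directions. Because $Y(P)$ is symmetric, each off-diagonal block can be read from either side of the diagonal of $Y_F$. A few pilot sketches identify the less noisy side.

**Theorem 5.3.** Let $d=2$ and $0<\epsilon<1$, and take any mesh and reduced basis. There is an estimator that reads $P$ on a parameter-oblivious sample of expected size $O(s\epsilon^{-4/3}\log^4N)$ and, for each fixed $P$, satisfies
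$$\|\hat Y-Y(P)\|\le\epsilon\|P\|_{\mathcal B}$$
with probability at least $1-N^{-5}$. Moreover,
$$b(s,\epsilon)\le C\,s\min\{N,\ s\,\epsilon^{-4/3}\}\log^5(N/\epsilon).$$

*Proof.* Deferred to appendix B.

With theorem 3.2, this determines $b(s,\epsilon)$ up to logarithms on uniform planar meshes, for all $N\ge Cs$ and $\epsilon\le c$. Unlike algorithm 1, this estimator solves the least-squares problem (3) online, and we make no claim that its running time improves on a plain sketch.

## 6. Three and more dimensions

In Frobenius norm the lower bound is attained in every dimension. Region-wise constant control variates of the kind used in [3] suffice, when the regions come from a polynomial partition.

**Theorem 6.1.** For every $d\ge2$ and every mesh,
$$b_F(s,\epsilon)\le C\,s\min\{N,\ s\,\epsilon^{-2d/(d+1)}\}\log^2(N/\epsilon).$$

*Proof.* Deferred to appendix C.

Since $b(s,\epsilon)\le b_F(s,\epsilon/\sqrt s)$, in three dimensions we obtain $b(s,\epsilon)=\tilde O(s^{11/4}\epsilon^{-3/2})$. The lower bound is of order $s^2\epsilon^{-3/2}$ on fine meshes. We do not close this gap in $s$. The next theorem shows what any improvement of the Monte Carlo exponent $2$ would entail, if the factor $s^2$ is to be kept.

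**Theorem 6.2.** Let $d\ge2$ and $1<r<2$. Suppose that for every $\delta>0$ there is $C_\delta$ such that
$$b(s,\epsilon)\le C_\delta\,(N/\epsilon)^\delta\,s^2\epsilon^{-r}$$
for all uniform meshes and all $s,\epsilon$. Then $(1-|\xi|^2)_+^\alpha$ is a bounded Fourier multiplier on $L^r(\mathbb R^d)$ for every $\alpha>0$.

*Proof.* Deferred to appendix D.

For $r=2d/(d+1)$ the conclusion is equivalent, by interpolation and duality, to the Bochner–Riesz conjecture in $\mathbb R^d$. The planar case is the Carleson–Sjölin theorem [8], which theorems 5.3 and 6.2 thus recover. A proof for $d=3$ was announced in September 2026 [18], and we know of none for $d\ge4$. We do not know whether the converse of theorem 6.2 holds.

## 7. Conclusions

At contrast two, the memory $s^2\epsilon^{-2}$ of parameter-oblivious sketching is essentially optimal for unstructured fields. For a disc inclusion it can be lowered to $s^2\epsilon^{-4/3}$, and on fine uniform meshes no method can go further, up to logarithms. These are worst-case statements over reduced bases, and the lower bound for solvers assumes that the load may vary. The gains are asymptotic and have not been tested numerically. The offline greedy search ranges over $O(N^3)$ discs and would need to be accelerated in practice. In three dimensions the spectral-norm problem remains open in its dependence on $s$.

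## Appendix A. Proof of lemma 3.1

**A packing.** A random $k\times t$ sign matrix with $k\ge t$, or a random symmetric $k\times k$ sign matrix, has norm at most $C_0\sqrt k$ with probability at least $3/4$, for an absolute constant $C_0$ [19, §4.4]. Call such sign patterns *good*. With $w$ free signs there are at least $\frac34 2^w\ge2^{w/2}$ good patterns. A Hamming ball of radius $w/32$ has at most $2^{w/4}$ points, so greedy selection gives:

> (P) Any $2^{w/2}$ or more points of $\{\pm1\}^w$ include at least $2^{w/4}$ points at pairwise Hamming distance above $w/32$.

Let $m=L^d$. Apply (P) to $(m/2)$-tuples of good symmetric $s\times s$ patterns, for which $w=ms(s+1)/4$. Divide by $C_0\sqrt s$ and append the negative of each matrix. This yields at least $2^{s^2m/16}$ tuples $(H_a)$ of symmetric matrices, indexed by $a\in\{1,\dots,L\}^d$, with
$$\|H_a\|\le1,\qquad\sum_aH_a=0,\qquad\sum_a\|H_a-H'_a\|_F^2\ge c_1^2\,ms\tag{6}$$
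for distinct tuples.

**The bases.** Fix $0<\tau<1/4$ with $4(e^{4\pi d\tau}-1)\le c_1/2$, and let $y_a=(a-\frac12\mathbf 1)/L$. Since $N\ge Csm$, the cube of half-side $\tau/L$ around $y_a$ contains the supports of $s$ hat functions, no two of which share an element. Let $W_a$ hold their normalised columns of $D$, and define
$$U=m^{-1/2}\sum_aW_a(I+H_a)^{1/2}.$$
By (6), this is a reduced basis. All the chosen columns of $D$ have the same norm, so $U$ is a multiple of $D\Phi$ for a matrix $\Phi$ with orthonormal columns. It is therefore a left singular factor of $D\Phi$, as in [3].

**Part 2.** Let $\chi$ run over the rows of a Hadamard matrix of order $m$. Let $P$ equal $(1+\chi_a)/2$ on the cube around $y_a$, and zero elsewhere. Then
$$Y(P)-Y'(P)=\frac1{2m}\sum_a\chi_a(H_a-H_a').$$
By (6), the mean of its squared Frobenius norm over $\chi$ is at least $c_1^2s/(4m)$.

**Part 1.** For $\xi\in\mathbb R^d$ put
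$$F(\xi)=\sum_je^{-2\pi\mathrm iL\xi\cdot x_j}\,U_{(j)}^\top U_{(j)}.$$
On the rows of $W_a$ write $x_j=y_a+t_j/L$, where $\|t_j\|_\infty\le\tau$. Expanding the exponential in $t_j$ over multi-indices $\beta$ gives
$$F(\xi)=\sum_\beta\frac{(-2\pi\mathrm i\xi)^\beta}{\beta!}\,\frac1m\sum_ae^{-2\pi\mathrm iL\xi\cdot y_a}H_{a,\beta},$$
where $H_{a,\beta}=(I+H_a)^{1/2}W_a^\top\mathrm{diag}(t_j^\beta)W_a(I+H_a)^{1/2}$. Here $H_{a,0}=I+H_a$ and $\|H_{a,\beta}\|\le2\tau^{|\beta|}$.

The functions $e^{-2\pi\mathrm iL\xi\cdot y_a}$ are orthonormal on $[1,2]^d$. Separating the term $\beta=0$, for two distinct bases we obtain
$$\Big(\int_{[1,2]^d}\|F-F'\|_F^2\,d\xi\Big)^{1/2}\ge\sqrt{\frac sm}\,\big(c_1-4(e^{4\pi d\tau}-1)\big)\ge\frac{c_1}2\sqrt{\frac sm}.\tag{7}$$

Let $\Delta(z,R)=Y(P_B)-Y'(P_B)$ for the ball $B$ of centre $z$ and radius $R$. Its Fourier transform in $z$, at frequency $\zeta$, is
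$$(R/|\zeta|)^{d/2}J_{d/2}(2\pi R|\zeta|)\,(F-F')(\zeta/L).$$
The Bessel function satisfies $J_{d/2}(t)=\sqrt{2/(\pi t)}\cos(t-(d+1)\pi/4)+O(t^{-3/2})$. So for $|\zeta|\ge C$, the square of the scalar factor has integral at least $c|\zeta|^{-d-1}$ over $R\in[1/2,1]$. Plancherel's theorem, restricted to $\zeta\in[L,2L]^d$, and (7) give
$$\int_{1/2}^1\int_{\mathbb R^d}\|\Delta(z,R)\|_F^2\,dz\,dR\ge cL^{-d-1}\cdot L^d\cdot\frac sm=c\,sL^{-d-1}.$$
The integrand vanishes unless $z\in[-1,2]^d$, so some ball has the required property. ∎

## Appendix B. Proof of theorem 5.3

**The estimator.** Assume only that $\|U\|\le1$. The construction is positively homogeneous in $P$, so let $\|P\|_{\mathcal B}=1$. Condition on an $S_1$ satisfying (4), and put $\zeta=4\sigma^2/\lambda$.

We build orthogonal projectors $I=\Theta_0\succeq\Theta_1\succeq\cdots$ on $\mathbb R^s$, of ranks $s_0=s$ and $s_{l+1}=\lfloor s_l/2\rfloor$. They reach zero within $\ell$ steps. Given $\Theta_l$, define
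$$\Sigma_l=\sum_{i\in\mathcal N}\Sigma_{l,i},\qquad\Sigma_{l,i}=\eta_i^{-1}\|\hat R_{(i)}\Theta_l\|^2\,\Theta_lU_{(i)}^\top U_{(i)}\Theta_l.$$
By (4), $\mathrm{Tr}\,\Sigma_l\le\zeta s_l$ and $\|\Sigma_{l,i}\|\le\zeta\eta_i/\lambda$. With a fresh pilot sketch, form
$$\hat\Sigma_l=\sum_{i\in\mathcal N}(\gamma_i/\eta_i)\Sigma_{l,i}.$$
Let $\Theta_{l+1}$ project onto its top $s_{l+1}$ eigenvectors within the range of $\Theta_l$, and set $\Gamma_l=\Theta_l-\Theta_{l+1}$. Finally, with $S_2$ independent of the pilots, output
$$\hat Y=\mathcal T(Y_F)+\mathcal T(Y_F)^\top,\qquad\mathcal T(Z)=\sum_l\Gamma_lZ\big(\Theta_{l+1}+\tfrac12\Gamma_l\big).$$

**The error.** Apply (2), with $t=1/2$, to the matrices $\Sigma_{l,i}$ multiplied on both sides by $(\Sigma_l+\zeta I)^{-1/2}$. This gives
$$\tfrac12(\Sigma_l+\zeta I)\preceq\hat\Sigma_l+\zeta I\preceq\tfrac32(\Sigma_l+\zeta I).$$
On the range of $\Theta_l$, the middle matrix thus has trace at most $3\zeta s_l$. Its eigenvalues after the first $\lfloor s_l/2\rfloor$ are at most $6\zeta$. Consequently $\Gamma_l\Sigma_l\Gamma_l\preceq12\zeta I$.

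Condition on the pilots and consider
$$\Gamma_lE\Theta_l=\sum_{i\in\mathcal N}\theta_i\,\Gamma_lU_{(i)}^\top\hat R_{(i)}\Theta_l.$$
One variance of this sum is bounded by $\|\Gamma_l\Sigma_l\Gamma_l\|\le12\zeta$. By (4), the other is at most $\zeta$ and the summands are at most $2\sigma/\lambda$. So (1) gives $\|\Gamma_lE\Theta_l\|\le\sigma$.

The $\Gamma_l$ have orthogonal ranges, hence $\|\mathcal T(E)\|\le\sigma\sqrt\ell$. Every symmetric $Z$ equals $\mathcal T(Z)+\mathcal T(Z)^\top$, and so
$$\|\hat Y-Y(P)\|\le2\sigma\sqrt\ell.$$
The total failure probability is at most $(2\ell+1)N^{-8}\le N^{-5}$. The least $k$ with $2\sigma\sqrt\ell\le\epsilon$ is $O(s\epsilon^{-4/3}\log^2N)$. There are at most $\ell+2$ sketches, each of expected size $O(k\log N)$. This proves the first assertion.

**Counting bits.** Shrink and round $U$ to a matrix $\tilde U$ whose entries are multiples of a common power of two and have $O(\log(N/\epsilon))$ bits, with $\|\tilde U\|\le1$ and $\|\tilde U-U\|\le\epsilon/4$. This changes each $Y(P_B)$ by at most $\epsilon/2$. Storing $\tilde U$ gives the bound involving $N$.

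For the other bound, apply the construction to $\tilde U$ with accuracy $\epsilon/2$. Take a union bound over the at most $N^3+1$ matrices $P_B$, and apply Markov's inequality to the sample size. Some realisation of the sketches then works for all discs and has at most four times the expected size. Store:

- for each sketch, the sampled indices, with their $\eta_i$ and $\tilde U_{(i)}$;
- for each $j\le k$, the number of $P_{B_j}$ in a fixed list, the vector $z_j$, and the moment $\tilde U^\top g_j$.

Every stored number is represented exactly by $O(\log(N/\epsilon))$ bits. On sampled rows the decoder recovers $G_{ij}=\mathbf 1_{B_j}(x_i)\tilde U_{(i)}z_j$. From these it computes the coefficients $(S_1G)^+S_1P\tilde U$, the sampled rows of $\hat R$, and, using the moments, $\tilde U^\top T$. It therefore reproduces $\hat Y$ exactly. ∎

## Appendix C. Proof of theorem 6.1

We use polynomial partitioning [20, Theorem 1.4] with the component bound of [21, Theorem A.2]. For any probability density on $\mathbb R^d$ and integer $t\ge1$, there is a nonzero polynomial of degree at most $t$ with the following properties. The complement of its zero set has $O(t^d)$ connected components, called cells. Each cell has mass $O(t^{-d})$, and every sphere meets $O(t^{d-1})$ cells.

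Represent each distinct $P_B$ by a ball with no $x_i$ on its boundary. Draw $i$ with probability $\|U_{(i)}\|^2/s$, and draw $y$ uniformly from a ball around $x_i$ so small that it misses all these boundaries. Partition the density of $y$ with $t=\lceil\epsilon^{-2/(d+1)}\rceil$, and let $O(y)$ be the cell containing $y$.

Put $F_i=sU_{(i)}^\top U_{(i)}/\|U_{(i)}\|^2$. For each cell $O$ of positive mass, store $Y_O=\mathbb E[\mathbf 1_{y\in O}F_i]$ and an index $i_O$ with $\mathbb P(i=i_O,\ y\in O)>0$. Also store $\nu=Cst^d$ independent copies of the triple consisting of $i$, $U_{(i)}/\|U_{(i)}\|$ and the label of $O(y)$. For $P=P_B$, the estimator
$$\sum_Op_{i_O}Y_O+\frac1\nu\sum_{\text{copies}}\big(p_i-p_{i_{O(y)}}\big)F_i$$
is unbiased. A sampled term has Frobenius norm at most $s$. It vanishes unless the boundary of $B$ meets $O(y)$, which has probability $O(1/t)$. The mean squared Frobenius error is therefore $O(s^2/(\nu t))$, which is at most $\epsilon^2s/1000$ for a large constant in $\nu$.

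Round the stored numbers to $O(\log(N/\epsilon))$ bits. By Chebyshev's inequality, the error is then at most $\epsilon\sqrt s/3$ with probability above $0.9$. For some realisation, the median of $C\log N$ repetitions is within $\epsilon\sqrt s$ for all balls at once. In total we store $O(s^2t^d\log N)$ numbers. The bound involving $N$ again follows by rounding $U$. ∎

## Appendix D. Proof of theorem 6.2

Below, $\delta>0$ is arbitrary and may be renamed from line to line. Constants may also depend on $r$ and $\alpha$. Step 2 is the usual transference between Schur and Fourier multipliers [22].

**Step 1: from memory to singular values.** Let $L$ be a multiple of 8, and let $0\le R\le L/8$ with $R^2$ an integer. For $\xi,a\in\{0,\dots,L-1\}^d$ put
$$M_{\xi a}=\sum_{e\in\{-1,0,1\}^d}\mathbf 1\big\{|\xi-a-Le|^2\le R^2+\tfrac12\big\}.$$
This is the indicator of the periodic ball of radius $R$, evaluated at $\xi-a$. Write $M_a$ for the diagonal matrix formed from column $a$ of $M$.

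We claim the following. If $G$ is a real $L^d\times L^d$ matrix with $\|G\|\le1$ and rank at most $t$, where $1\le t\le L^d$, and if $\frac12L^{-d}\le\mu\le1$, then the number $k$ of singular values of $M\circ G$ above $\mu$ satisfies
$$k\le C_\delta L^\delta\,t\,\mu^{-r}.\tag{8}$$

Map the lattice points and the balls by $\xi\mapsto\frac12\mathbf 1+\xi/(10L)$. All the balls then lie in $[0.3,0.8]^d$, and the points are at distance at least $c/L^2$ from their boundaries. Hence there is a uniform mesh with $N=O(L^{2d})$ in which the points are nodes, whose hat functions share no element and have supports that miss these boundaries. Let $W$ hold their normalised columns of $D$. Let $W'$ hold those of $2t$ further hat functions, supported in $(0,0.2)^d$ and sharing no element. For any $L^d\times2t$ matrix $V$ with $\|V\|\le1$,
$$U=WV+W'(I-V^\top V)^{1/2}$$
is a reduced basis. Summing its matrices $Y(P_B)$ over the $3^d$ balls that belong to $a$ gives $V^\top M_aV$.

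To prove (8) we may assume $k\ge t$. Write $G=AZ$, where $A$ has $t$ orthonormal columns and $\|Z\|_F\le\sqrt t$. Let $O$ hold the top $k$ left singular vectors of $M\circ G$. By (P), there are at least $2^{kt/4}$ matrices $\Xi\in\mathbb R^{k\times t}$ of norm at most one, at pairwise Frobenius distance at least $c\sqrt t$. For each of them take $V=[A,\ O\Xi]/\sqrt2$.

If the bases from $\Xi\ne\Xi'$ have the same string in a summary of spectral accuracy $\epsilon$, then comparing off-diagonal blocks gives
$$\|(\Xi-\Xi')^\top O^\top M_aA\|\le4\cdot3^d\epsilon\quad\text{for every }a.$$
Apply this matrix to column $a$ of $Z$, square, and sum over $a$. We obtain
$$c\mu\sqrt t\le\mu\|\Xi-\Xi'\|_F\le\|(\Xi-\Xi')^\top O^\top(M\circ G)\|_F\le4\cdot3^d\epsilon\sqrt t.$$
This fails when $\epsilon=c'\mu$ with $c'$ small. Thus $kt/4\le b(2t,c'\mu)$, and the hypothesis of the theorem gives (8).

The claim extends to complex $G$. Its real and imaginary parts have norm at most one and rank at most $\min\{2t,L^d\}$. Each singular value of $M\circ G$ above $\mu$ is accounted for by one above $\mu/2$ in one of the two parts, by Weyl's inequality. So (8) holds for $L^{-d}\le\mu\le1$.

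**Step 2: the discrete multiplier.** Let $\mathcal S$ be the Fourier multiplier on $\mathbb Z_L^d$ whose symbol is the periodic ball, and let $\mathcal F$ be the unitary Fourier matrix. For $G=\mathcal F\,\mathrm{diag}(f)\,\mathcal F^*$ we have
$$M\circ G=\mathcal F\,\mathrm{diag}(\mathcal Sf)\,\mathcal F^*.$$
Suppose that $|f|\le1$ and that $f$ is supported on $t\ge1$ points. Then (8) gives
$$\#\{|\mathcal Sf|>\mu\}\le C_\delta L^\delta t\mu^{-r}\qquad(L^{-d}\le\mu\le1).$$
For $\mu>1$ the same bound follows from Plancherel's theorem. Since $|\mathcal Sf|\le L^{d/2}$, summing over $O(\log L)$ dyadic levels gives $\|\mathcal Sf\|_r^r\le C_\delta L^\delta t$.

A general $f$ with $\|f\|_\infty=1$ splits into $O(\log L)$ pieces on which $|f|$ varies by at most a factor of two, and a remainder bounded by $L^{-d}$. Applying the last bound to each part shows that $\|\mathcal S\|_{r\to r}\le C_\delta L^\delta$.

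**Step 3: passage to the torus.** Let $f$ be a trigonometric polynomial on $\mathbb T^d$ of degree below $L/2$ in each variable. On each shifted grid $x+L^{-1}\mathbb Z^d$, its spherical partial sum of radius $R$ equals $\mathcal S$ applied to the samples of $f$. Averaging over $x$ transfers the bound of step 2 to $L^r(\mathbb T^d)$.

For general $f$, first apply a product de la Vallée Poussin mean that reproduces degrees up to $L/8$ and has degree at most $L/4$. Its norm is at most $3^d$. Taking $L$ comparable to $1+R$, we conclude that spherical partial sums of any radius $R$ have norm at most $C_\delta(1+R)^\delta$ on $L^r(\mathbb T^d)$.

**Step 4: passage to $\mathbb R^d$.** A dyadic partition of unity gives
$$(1-|\xi|^2)_+^\alpha=\sum_{j\ge0}2^{-j\alpha}m_j(\xi),\qquad m_j(\xi)=\psi\big(2^j(1-|\xi|^2)\big),$$
with $\psi\in C_c^\infty(0,\infty)$. Each $m_j$ is an integral of indicators of centred balls of radius at most one, against a measure of total variation at most $\|\psi'\|_1$. By step 3, convolution with its kernel $K_j$ has $L^r$ norm at most $C_\delta4^{j\delta}$ on functions of period $4^j$.

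Integration by parts gives $|K_j(x)|\le C(1+2^{-j}|x|)^{-2d}$. So the part of $K_j$ outside $|x|\le4^j/4$ has bounded $L^1$ norm, and the inner part obeys the same periodic bound. The inner part maps a function supported in a cube of side $4^j/2$ to one supported in a cube of side $4^j$. Periodisation therefore preserves the norms of both functions.

Tiling $\mathbb R^d$ by cubes of side $4^j/2$ and using bounded overlap, we find that $m_j$ has multiplier norm at most $C_\delta4^{j\delta}$ on $L^r(\mathbb R^d)$. The series converges once $2\delta<\alpha$. ∎
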